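# Stochastic Gradient Tracking over Time-Varying Networks: The Cost of Knowing Neither the Network nor the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a window-mixing network with mixing time $T=\tau/(1-\lambda)$, stochastic gradient tracking reaches linear speedup after polynomially many iterations if its stepsize is tuned to the network and to the horizon $K$. We show that either dependence can be removed, but not both. Our lower bounds hold for $N\ge3$ agents and every deterministic stepsize schedule in $[0,1/(4L)]$, monotone or not, that depends on neither.

For $L$-smooth strongly convex objectives, a schedule whose last iterate has mean-square error $\mathcal O(1/K)$ on the complete graph has a worst-case transient $e^{\Omega(T)}$. The usual $1/k$ schedule matches this bound. Accepting the rate $K^{-\theta}$ restores a polynomial transient, whose optimal exponent we determine for $\theta\in[2/3,1)$. For smooth convex objectives, a schedule with ergodic rate $\widetilde{\mathcal O}(K^{-1/2})$ on the complete graph has worst-case error at least $e^{T^{3-o(1)}}/\sqrt K$ at all late times, up to powers of $\log K$. Its transient is therefore at least doubly exponential, and the exponent $3$ is optimal.

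## 1 Introduction

Agents on a time-varying network rarely know how fast it mixes, because this depends on future link failures and on the movement of other agents. They may also not know when the computation will stop. The textbook remedy is a diminishing stepsize, which eventually falls below any stability threshold. This paper determines what that remedy costs for gradient tracking.

### 1.1 Problem and algorithm

**Problem.** A network of $N$ agents solves
$$
\min_{x\in\mathbb R^d}\ f(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E[F_i(x;\xi_i)],\tag{1}
$$
where agent $i$ can sample gradients of $f_i$ only.

**TV-GT algorithm.** We consider the time-varying gradient-tracking (GT) recursion of [1], with a stepsize schedule $\{\alpha_k\}$:
$$
\begin{aligned}
x_i^{k+1}&=\sum_jw_{ij}^k\,(x_j^k-\alpha_kg_j^k),\\
g_i^{k+1}&=\sum_jw_{ij}^k\,g_j^k+\nabla F_i(x_i^{k+1};\xi_i^{k+1})-\nabla F_i(x_i^k;\xi_i^k).
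\end{aligned}\tag{2}
$$
It starts from $g_i^0=\nabla F_i(x_i^0;\xi_i^0)$.

### 1.2 Related work

GT over time-varying graphs was developed in [2,3], and its stochastic version over static graphs was analyzed in [4,5]. Alghunaim [1] proved linear speedup under window mixing. For fixed $N$ and condition number, the transients in [1] are $\widetilde{\mathcal O}(T^3)$ for strongly convex objectives and $\mathcal O(T^6)$ for convex ones. They use a constant stepsize that depends on the horizon and is capped by a network-dependent threshold. Nonconvex objectives are treated in [6], also with a constant stepsize.

The closest lower bounds are those of Alghunaim, Cai and Sayed [7]. They show that the cubic factor in the noise term is sharp for static networks and small constant stepsizes, using a matrix that nearly swaps two agents. We use the same kind of matrix, but switch it on and off. The work [8] shows that push–pull can lose linear speedup on time-varying digraphs, outside the doubly stochastic model. These results do not address schedules chosen without knowledge of the network. Decentralized SGD does admit such a schedule with a polynomial transient on static graphs [9], and [10] removes parameter knowledge in nonconvex problems by changing the algorithm.

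In centralized optimization, polynomially decaying stepsizes that ignore the smoothness constant incur an exponential factor [11,12]. The example in [12] throws the iterate into a flat valley, an idea we reuse in the convex case. Ignorance of the horizon costs logarithmic factors for the last iterate on nonsmooth problems [13]. In our setting the smoothness constant is known and every step is stable for the centralized method. The instability comes from the network, through parametric resonance of the kind classical for Hill's equation [14]. We also borrow the use of one-sided quadratics from lower bounds for local SGD [15]. Our upper bounds use the Lyapunov norm of [1].

### 1.3 Contributions

The lower bounds concern (2), run without resets, with $N\ge3$ agents and a deterministic schedule in $[0,1/(4L)]$ that depends on neither the network nor the horizon.

- **Exponential transient for strongly convex objectives.** Every schedule with last-iterate rate $\mathcal O(1/K)$ has transient $e^{\Omega(T)}$, and $e^{\mathcal O(T)}$ is attained (Theorem 1).
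- **An exact trade-off.** For rate $K^{-\theta}$ we bound the transient exponent below by an explicit function $\varphi(\theta)$, which changes form at $\theta=3-\sqrt5$. The bound is attained for $\theta\in[2/3,1)$ (Theorem 2).
- **Doubly exponential transient for convex objectives.** For schedules with ergodic rate $\widetilde{\mathcal O}(K^{-1/2})$, the network enters the leading term through a factor $e^{T^{3-o(1)}}$. The exponent $3$ is sharp (Theorem 3).
- **Scope.** These lower bounds need only symmetric matrices. Weaker ones hold for sufficiently many agents with self-weights at least $1/3$ (Theorem 4). Knowing either $T$ or $K$ restores polynomial transients (Proposition 1).

## 2 Assumptions and error dynamics

### 2.1 Assumptions

We fix $N\ge3$ and rescale so that $L=1$.

**Assumption 1 (Functions).** Each $f_i$ is $1$-smooth and $\mu$-strongly convex, with $0\le\mu<1$, and $f$ has a minimizer $x^\star$. The agents start at a common deterministic point $x^0$. Moreover, $\|x^0-x^\star\|\le1$ and $\frac1N\sum_i\|\nabla f_i(x^\star)\|^2\le1$.

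**Assumption 2 (Network).** The matrices $W_k=[w_{ij}^k]$ are deterministic, nonnegative and doubly stochastic. Put $\Pi=\frac1N\mathbf 1\mathbf 1^\top$ and $\widetilde W_k=W_k-\Pi$. For some integer $\tau\ge1$ and some $\lambda\in[0,1)$,
$$
\|\widetilde W_{k+\tau-1}\cdots\widetilde W_k\|_2\le\lambda\qquad\text{for all }k\ge0.
$$

For real $T\ge1$, let $\mathcal W(T)$ be the set of sequences satisfying this condition with $\tau/(1-\lambda)\le T$. Thus $\mathcal W(1)$ contains only the complete graph $W_k\equiv\Pi$.

**Assumption 3 (Gradient noise).** Given the past, the sampled gradients are unbiased, independent across agents, and have variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 4 (Schedule).** The sequence $\alpha_k\in[0,1/4]$ is deterministic. It may depend on $N$, $\mu$ and $\sigma$, but not on the network or the horizon.

### 2.2 Worst-case errors and transients

Let $\bar x^k=\frac1N\sum_ix_i^k$, $X_k=\mathbb E\|\bar x^k-x^\star\|^2$ and $F_k=\mathbb E[f(\bar x^k)-f(x^\star)]$. For a given schedule, define
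$$
\mathsf X_K(T)\triangleq\sup X_K\quad(\mu>0),\qquad
\mathsf F_K(T)\triangleq\sup\frac1K\sum_{k<K}F_k\quad(\mu=0).
$$
The suprema run over all problems satisfying Assumptions 1 and 3 and all networks in $\mathcal W(T)$. The superscript "sym" restricts them to symmetric matrices. The superscript "lazy" restricts them to matrices whose diagonal entries are at least $1/3$.

A schedule *attains the rate $\varepsilon_K$ with transient $\mathcal K(\cdot)$* if there is a constant $C$ such that the worst-case error is at most $C\varepsilon_K$ for all $T\ge1$ and all $K\ge\mathcal K(T)$. The constant must not depend on $T$.

Throughout, $c,C>0$ denote constants that may change from line to line. They may depend on $N,\mu,\sigma$, the schedule and fixed exponents, but never on $T$ or an iteration index. We write
$$
h\triangleq\max\{\mu,\tfrac12\},\qquad a_k\triangleq h\alpha_k,\qquad S_I\triangleq\sum_{k\in I}a_k,\qquad Q_I\triangleq\sum_{k\in I}a_k^2,\qquad S(K)\triangleq S_{[0,K)}.
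$$
We call $S_I$ the *mass* of the set of iterations $I$. We often use $1-a\ge e^{-2a}$ for $0\le a\le1/4$.

### 2.3 Centroid and disagreement

Bold letters denote vectors stacked over the agents, and $N\times N$ matrices act on them blockwise. Let $\widehat{\mathbf x}^k=(I-\Pi)\mathbf x^k$, and let $\mathbf v^k$ be the gradient noise. We separate the noise accumulated in the tracker by setting
$$
\mathbf n^0=0,\qquad\mathbf n^{k+1}=\widetilde W_k\mathbf n^k-(I-W_k)\mathbf v^k,\qquad\mathbf r^k=(I-\Pi)(\mathbf g^k-\mathbf v^k)-\mathbf n^k.
$$

**Lemma 1 (Centroid and disagreement dynamics).** The iterates satisfy
$$
\bar x^{k+1}=\bar x^k-\frac{\alpha_k}N\sum_i\nabla F_i(x_i^k;\xi_i^k),\tag{3}
$$
$$
\begin{aligned}
\mathbf g^k&=\Pi\nabla\mathbf f(\mathbf x^k)+\mathbf r^k+\mathbf n^k+\mathbf v^k,\\
\widehat{\mathbf x}^{k+1}&=\widetilde W_k(\widehat{\mathbf x}^k-\alpha_k\mathbf g^k),\\
\mathbf r^{k+1}&=\widetilde W_k\mathbf r^k+(I-\Pi)\big(\nabla\mathbf f(\mathbf x^{k+1})-\nabla\mathbf f(\mathbf x^k)\big).
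\end{aligned}\tag{4}
$$

*Proof.* Averaging the tracker update gives $\Pi(\mathbf g^k-\mathbf v^k)=\Pi\nabla\mathbf f(\mathbf x^k)$. This yields (3) and the first line of (4). For the other two lines, apply $I-\Pi$ to the primal update and to
$$
\mathbf g^{k+1}-\mathbf v^{k+1}=W_k(\mathbf g^k-\mathbf v^k)-(I-W_k)\mathbf v^k+\nabla\mathbf f(\mathbf x^{k+1})-\nabla\mathbf f(\mathbf x^k).\qquad\square
$$

## 3 Amplification and one-step analysis

### 3.1 Amplification by the network

When two agents keep exchanging their states, the tracker acts on their disagreement like a spring. When they stop, the disagreement drifts freely. Alternating between these regimes pumps energy into the system. The next lemma does this against an arbitrary schedule.

**Lemma 2 (Amplification).** Let $I\subset[0,K)$ be an interval of iterations and $b\ge1$ an integer. Consider either

- the *symmetric case*, with $t=2$; or
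- the *lazy case*, with $N\ge4$, $t=\tan\frac{\pi}{N-1}$ and $bt^2\le1$.

Put $u=tb$ and $M=\lceil uS_I/800\rceil$, and suppose that
$$
u\ge100,\qquad uS_I\ge1400,\qquad36\,ub\,Q_I\le S_I.\tag{5}
$$
Then for every $T\ge3K/M$, with the superscript of the chosen case,
$$
\mathsf X_{K'}(T)\ge cK^{-6}\,e^{2M-4S(K')}\qquad(\mu>0,\ K'\ge K),\tag{6}
$$
$$
\mathsf F_{K'}(T)\ge\frac{cK^{-6}\,e^{2M}}{1+S(K')}\qquad(\mu=0,\ K'\ge2K).\tag{7}
$$

*Proof.* See Appendix B.1.

The examples have dimension at most two, use exact gradients, and start every agent at the minimizer. Noise is needed only to constrain the schedule.

**Remark 1 (Window parameters).** The networks constructed satisfy $\|\widetilde W_k\|_2\le1-1/T$ at every step. They therefore also satisfy Assumption 2 for every pair with $\lambda\ge1/2$ and $\tau/(1-\lambda)\ge2T$, since $e^{-2(1-\lambda)}\le\lambda$ in this range.

### 3.2 Coupled error recursions

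Let $R_k$ be the Lyapunov matrices of [1], recalled in Appendix A. For a random stacked vector $\mathbf q$, define
$$
|\mathbf q|^2=\tfrac1N\mathbb E\|\mathbf q\|^2,\qquad|\mathbf q|_k^2=\tfrac1N\mathbb E\big[\mathbf q^\top(I+R_k)\mathbf q\big].
$$
Put $D_k=|\widehat{\mathbf x}^k|_k$ and $Y_k=|\mathbf r^k|_k$. Given a nonincreasing envelope $\eta_k\in(0,1/4]$ with $\alpha_k\le\eta_k$, set
$$
\Psi_k=\sqrt{X_k}+D_k+\sqrt{\eta_k}\,Y_k+5\sigma\sqrt T,\qquad\Phi_k=D_k+\frac{Y_k}{24T},\qquad V_k=X_k+48T\eta_k\Phi_k^2.
$$

**Lemma 3 (Growth and decay).** On every network in $\mathcal W(T)$, we have $\Psi_0\le C\sqrt T$, $V_0\le2$ and
$$
\Psi_{k+1}\le(1+8\sqrt{\eta_k})\,\Psi_k.\tag{8}
$$
If $\eta_k\le1/(1200T^2)$, then $V_k\le\Psi_k^2$ and, for an absolute constant $C_1$,
$$
V_{k+1}\le(1-\mu\alpha_k)V_k-\frac{\alpha_k}2F_k+\alpha_k^2\sigma^2\Big(\frac1N+C_1T^3\eta_k\Big).\tag{9}
$$

*Proof.* See Appendix B.2.

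## 4 Transient results

Assumptions 1–4 are in force, except that Proposition 1 relaxes Assumption 4.

### 4.1 Strongly convex result

**Theorem 1 (Exponential transient).** Let $\mu>0$.

(a) If $\mathsf X_K(1)=\mathcal O(1/K)$, then there is $c>0$ such that, for all large $T$,
$$
\mathsf X_K^{\rm sym}(T)\ge e^{cT}\qquad\text{whenever }T^2\le K\le e^{cT}.
$$

(b) The schedule $\alpha_k=2/(\mu k+8)$ satisfies, for all $K,T\ge1$,
$$
\mathsf X_K(T)\le\frac{4\sigma^2}{\mu^2NK}+\frac{e^{CT}\log(K+1)}{K^2}.
$$

Hence the best transient for the rate $1/K$ is $e^{\Theta(T)}$.

*Proof.* See Appendix B.3.

Slower rates leave room for larger steps, which repair the early damage sooner. Define
$$
\varphi(\theta)\triangleq\begin{cases}\big(1-\sqrt{\theta/2}\,\big)^{-2},&0<\theta\le3-\sqrt5,\\[1mm]\dfrac{2-\theta}{\theta(1-\theta)},&3-\sqrt5\le\theta<1.\end{cases}
$$

**Theorem 2 (Rate versus transient).** Let $\mu>0$ and $0<\theta<1$.

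(a) If a schedule attains the rate $K^{-\theta}$ with transient $\mathcal K$, even if only on symmetric networks, then
$$
\limsup_{T\to\infty}\frac{\log\mathcal K(T)}{\log T}\ge\varphi(\theta).
$$

(b) If $\theta\ge2/3$, there is a schedule that attains the rate $K^{-\theta}$ with transient $\mathcal O(T^{\varphi(\theta)+\varepsilon})$ for every $\varepsilon>0$.

*Proof.* See Appendix B.4.

The schedule in (b) alternates bursts of steps with pauses. Since $\varphi(\theta)\to\infty$ as $\theta\to1$, part (a) also rules out a polynomial transient for the rate $\widetilde{\mathcal O}(1/K)$.

### 4.2 Convex result

**Theorem 3 (Doubly exponential transient).** Let $\mu=0$.

(a) Suppose that $\mathsf F_K(1)=\mathcal O(K^{-1/2}\log^mK)$ for some $m\ge0$. Then, for all large $T$ and all $K\ge T^4$,
$$
\mathsf F_K^{\rm sym}(T)\ge\frac{\exp\big(cT^3/\log^{6m}T\big)}{\sqrt K\,\log^mK}.
$$

(b) The schedule $\alpha_k=\min\{1/4,\ \sqrt N/(\sigma\sqrt{k+1})\}$ satisfies, for all $K,T\ge1$,
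$$
\mathsf F_K(T)\le\frac{2\sigma}{\sqrt{NK}}\Big(\log K+e^{CT^3}\Big).
$$

*Proof.* See Appendix B.5.

Here the network enters the leading term, and only the logarithmic factor can eventually hide it. For $m>0$, the transient for the rate $K^{-1/2}\log^mK$ is at least $\exp\exp(cT^3/\log^{6m}T)$. For $m=0$, no finite transient exists. Part (b) attains $m=1$ with transient $\exp\exp(CT^3)$.

**Remark 2 (Other outputs).** The bound in (a) also holds for the function gap at any fixed convex combination of $\bar x^0,\dots,\bar x^K$ that puts at least half its weight on $k\ge K/2$. This includes the last iterate and tail averages. See the end of Appendix B.1.

### 4.3 Self-weights and prior knowledge

**Theorem 4 (Positive self-weights).** There are absolute constants $N_0$ and $c_*>0$ such that the following hold for $N\ge N_0$.

(a) Under the hypotheses of Theorem 3(a), for all large $T$ and all $K\ge T^2$,
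$$
\mathsf F_K^{\rm lazy}(T)\ge\frac{\exp\big(cT/\log^{2m}T\big)}{\sqrt K\,\log^mK}.
$$

(b) Under the hypotheses of Theorem 1(a), $\mathsf X^{\rm lazy}_K(T)\to\infty$ along a sequence $T\to\infty$, with $K=\lfloor T^{c_*N}\rfloor$.

*Proof.* See Appendix B.6.

So with self-weights, the convex transient remains at least doubly exponential. The strongly convex transient is not bounded by any power of $T$ that is independent of $N$.

**Proposition 1 (One piece of knowledge suffices).**

(a) Suppose the stepsize may depend on $K$ but not on the network. Then the rate $K^{-1}\log K$ is attained with transient $\widetilde{\mathcal O}(T^3)$ if $\mu>0$. The rate $K^{-1/2}$ is attained with transient $\mathcal O(T^6)$ if $\mu=0$.

(b) Suppose the schedule may depend on $T$ but not on $K$. Then the rate $K^{-1}$ is attained with transient $\mathcal O(T^4)$ if $\mu>0$. The rate $K^{-1/2}\log K$ is attained with transient $\mathcal O(T^6)$ if $\mu=0$.

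*Proof.* See Appendix B.7.

Part (a) is essentially contained in [1], and is included for comparison.

## 5 Conclusion and future directions

The polynomial transients of [1] survive the removal of either the horizon or the network from the stepsize. If both are removed, no schedule satisfying Assumption 4 preserves them.

Our lower bounds do not cover data-dependent stepsizes or resets. For instance, restarting from $x^0$ with doubling horizons and reporting the last completed run inherits Proposition 1(a). In the strongly convex case, they also do not cover averaged outputs. We have not shown that Theorem 2(a) is tight for $\theta<2/3$, or that Theorem 4 is tight. The case of matrices that are both symmetric and lazy remains open.

## Appendix A. Auxiliary results

**The Lyapunov norm.** By [1, Lemma 2], Assumption 2 provides deterministic matrices with
$$
0\preceq R_k\preceq I,\qquad\widetilde W_k^\top R_{k+1}\widetilde W_k=R_k-\delta I,\qquad\delta=\frac{1-\lambda^2}{\tau}\ge\frac1T.
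$$
Since $\|\widetilde W_k\|_2\le1$, it follows that
$$
|\mathbf q|\le|\mathbf q|_k\le\sqrt2\,|\mathbf q|,\qquad|\widetilde W_k\mathbf q|_{k+1}^2\le\Big(1-\frac1{2T}\Big)|\mathbf q|_k^2.\tag{10}
$$

**The centroid inequality.** Let $\bar\nabla^k=\frac1N\sum_i\nabla f_i(x_i^k)$. Convexity and smoothness give the standard estimates (see the proof of [1, Lemma 5])
$$
\mathbb E\langle\bar x^k-x^\star,\bar\nabla^k\rangle\ge F_k+\tfrac\mu2X_k-\tfrac12|\widehat{\mathbf x}^k|^2,\qquad\mathbb E\|\bar\nabla^k\|^2\le4F_k+2|\widehat{\mathbf x}^k|^2.
$$
Expanding the square in (3) and using $\alpha_k\le1/4$ yields
$$
X_{k+1}\le(1-\mu\alpha_k)X_k-\alpha_kF_k+\tfrac32\alpha_kD_k^2+\alpha_k^2\sigma^2/N.\tag{11}
$$

**Test problems.** For $\nu\in[\mu,1]$, take $f_i(x)=\nu x^2/2$, $x^0=1$, and independent noises $\pm\sigma$. By (3), on every network,
$$
X_0=1,\qquad X_{k+1}=(1-\nu\alpha_k)^2X_k+\alpha_k^2\sigma^2/N.\tag{12}
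$$
Our hypotheses on $\mathsf X_K(1)$ and $\mathsf F_K(1)$ are used only through these problems. For $\nu=h$, the recursion reads $X_{k+1}=(1-a_k)^2X_k+\varsigma^2a_k^2$, where $\varsigma^2=\sigma^2/(Nh^2)$.

**Lemma 4 (Strongly convex schedules).** Suppose $\mathsf X_K(1)=\mathcal O(K^{-\theta})$ with $0<\theta\le1$.

(i) $S(K)\ge\frac\theta4\log K-C$.

(ii) For $I=[K_1,K_2)$ with $K_1\ge1$, we have $Q_I\le CK_1^{-\theta}(1+S_I)$.

(iii) For $K\ge2$, we have $S(K)\le CK^{1-\theta}$ if $\theta<1$, and $S(K)\le C\log K$ if $\theta=1$.

(iv) If $\theta=1$, there is an integer $J$ such that $S_{[K_1,JK_1)}\ge1$ for all $K_1\ge1$.

*Proof.* Use (12) with $\nu=h$. Part (i) follows from $X_K\ge e^{-4S(K)}$. For (ii), sum $\varsigma^2a_k^2\le X_{k+1}-X_k+2a_kX_k$ over $I$.

For $I=[K_1,2K_1)$, Cauchy–Schwarz and (ii) give $S_I^2\le CK_1^{1-\theta}(1+S_I)$. Hence $S_I\le CK_1^{1-\theta}$, and summing over dyadic intervals proves (iii).

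For (iv), put $\pi_0=\prod_{j<K}(1-a_j)$ and $\pi_{k+1}=a_k\prod_{k<j<K}(1-a_j)$. These $K+1$ numbers sum to one, and $X_K=\pi_0^2+\varsigma^2\sum_{k<K}\pi_{k+1}^2$. So $X_K\ge c/K$. With $I=[K_1,JK_1)$ we get
$$
\frac C{JK_1}\ge X_{JK_1}\ge\frac{c\,e^{-4S_I}}{K_1},
$$
which forces $S_I\ge1$ when $J$ is large. $\square$

**Lemma 5 (Convex schedules).** Let $\mu=0$.

(i) $S(K)\le C\big(1+K\mathsf F_K(1)\big)$.

(ii) If $\mathsf F_K(1)\le\varepsilon\le e^{-4}/2$, then some interval $I\subset[0,K)$ has $S_I\ge c/\varepsilon$ and $Q_I\le C$.

*Proof.* (i) Use (12) with $\nu=h=1/2$. Then $0<X_k\le\max\{1,\varsigma^2\}$ and $\sum_{k<K}X_k\le4K\mathsf F_K(1)$. Since $1-y\le-\log y$,
$$
\frac{\varsigma^2a_k^2}{X_{k+1}}=1-\frac{(1-a_k)^2X_k}{X_{k+1}}\le\log\frac{X_{k+1}}{X_k}+4a_k.
$$
Summing and applying Cauchy–Schwarz gives
$$
\varsigma^2S(K)^2\le\big(4K\mathsf F_K(1)+C\big)\big(4S(K)+C\big),
$$
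which proves (i).

(ii) Use (12) with $\nu=2e^4\varepsilon$. Some $k<K$ has $\nu X_k/2\le\varepsilon$, that is, $X_k\le e^{-4}$. Since $X_k\ge\exp(-4\nu\sum_{j<k}\alpha_j)$, we have $\nu\sum_{j<k}\alpha_j\ge1$.

Let $I$ be the shortest final segment of $[0,k)$ with $\nu\sum_I\alpha_j\ge1$. Then $\nu\sum_I\alpha_j\le5/4$. Therefore $e^{-4}\ge X_k\ge e^{-5}\frac{\sigma^2}N\sum_I\alpha_j^2$. $\square$

## Appendix B. Proofs of the main results

### B.1 Proof of Lemma 2

**Step 1: choosing blocks.** Put $\ell=100/u\le1$. Cut $I$ into consecutive blocks of length $b$, the last possibly incomplete. Call a block $B$ *light* if $S_B\le1/(9u)$.

A block that is not light has $Q_B\ge S_B^2/b\ge S_B/(9ub)$. By (5), such blocks have total mass at most $S_I/4$. The complete light blocks therefore have total mass at least $3S_I/4-\ell$.

Scan the complete light blocks in order, in rounds. In each round, skip blocks until the skipped mass reaches $\ell$, and then mark the next block. A round, finished or not, uses mass less than $2\ell$. Since $M=\lceil S_I/(8\ell)\rceil$ and $S_I\ge14\ell$, we have
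$$
2\ell(M+2)\le3S_I/4-\ell.
$$
So at least $M+2$ rounds are finished.

Call the first $M$ marked blocks *active*. Among the iterations skipped in round $M+2$, choose $n$ with $a_n\ge\ell/K$. The active blocks cut $[0,n)$ into $M+1$ *passive* intervals, each of mass at least $\ell$. Also $Mb\le K$, so $T\ge3b\ge3$.

**Step 2: a two-dimensional system.** Let $\rho=1-1/T\ge2/3$ and $\gamma=1/\rho-1\le1/(2b)$. All our matrices have the form
$$
W_k=\rho B_k+(1-\rho)\Pi
$$
with $B_k$ doubly stochastic, so the network belongs to $\mathcal W(T)$ with $\tau=1$. On passive intervals, $B_k=I$. Throughout each active block, $B_k$ equals one of two matrices $B^+,B^-$, defined together with a vector $\chi\in\mathbb C^N$.

- *Symmetric case.* Let $B^+=I$, let $B^-$ swap agents $1$ and $2$, and let $\chi=(1,-1,0,\dots,0)$.
- *Lazy case.* Let $\chi_j=e^{2\pi\mathrm ij/(N-1)}$ for $j<N$, and $\chi_N=0$. Let $P$ be the cyclic shift of the first $N-1$ agents for which $P\chi=e^{2\pi\mathrm i/(N-1)}\chi$. Set $B^\pm=(I+P^{\mp1})/2$, so that $B^\pm\chi=\chi/(1\pm\mathrm it)$. The diagonal entries of $W_k$ are at least $\rho/2\ge1/3$.

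In both cases $\mathbf 1^\top\chi=0$, $\chi_N=0$, and $W_k\chi=w_k\chi$ for a nonzero scalar $w_k$.

Consider the reference problem
$$
f_i^{\rm ref}(x)=\tfrac h2x^2-h\,\mathrm{Re}(\chi_i)\,x,\qquad x^0=x^\star=0,
$$
with exact gradients. Writing $\mathbf y^k=\mathbf g^k-h\mathbf x^k$, recursion (2) becomes
$$
\mathbf x^{k+1}=W_k\big((1-a_k)\mathbf x^k-\alpha_k\mathbf y^k\big),\qquad\mathbf y^{k+1}=W_k\mathbf y^k-h(I-W_k)\mathbf x^k.
$$
Let $\omega_k=w_0\cdots w_{k-1}$. By induction, $\mathbf x^k=\mathrm{Re}(\omega_kp_k\chi)$ and $\mathbf y^k=-h\,\mathrm{Re}(\omega_kq_k\chi)$, where $(p_0,q_0)=(0,1)$ and
$$
\binom{p_{k+1}}{q_{k+1}}=(H_k+s_kE)\binom{p_k}{q_k},\qquad H_k=\begin{pmatrix}1-a_k&a_k\\\gamma&1\end{pmatrix},\qquad E=e_2e_1^\top.
$$
Here $s_k=1/w_k-1/\rho$. It is zero on passive intervals and equals $s^+$ or $s^-$ on an active block. In the symmetric case $(s^+,s^-)=(0,-2/\rho)$, and in the lazy case $s^\pm=\pm\mathrm it/\rho$. In both cases,
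$$
|s^+-s^-|\ge t,\qquad\frac{(s^+)^j-(s^-)^j}{s^+-s^-}\ \text{ is real and has modulus at most }(3t/2)^{j-1}.\tag{13}
$$

**Step 3: one active block.** Matrix inequalities in Steps 3 and 4 are entrywise. The matrices $H_k$ are nonnegative.

Expand the transition matrix of an active block $B$ as $A(s)=\sum_js^jA_j$. For $j\ge1$,
$$
A_j=\sum_{k_1<\dots<k_j}\big(H_{>k_j}e_2\big)\Big(\prod_{i=2}^je_1^\top H_{(k_{i-1},k_i)}e_2\Big)\big(e_1^\top H_{<k_1}\big).
$$
Each $H$ here is the time-ordered product over the indicated indices of $B$.

A product of at most $b$ matrices $H_k$ has row sums at most $(1+\gamma)^b\le2$. The first row of $H_k$ then shows that each scalar factor above is at most $2S_B$. Also $H_ke_2\ge e_2$, so $H_{>k_j}e_2\le H_{>k_1}e_2$. There are at most $b^{j-1}$ tuples for each $k_1$, and hence
$$
0\le A_j\le(2bS_B)^{j-1}A_1.
$$
Moreover, $(A_1)_{21}\ge b\prod_{k\in B}(1-a_k)\ge2b/3$.

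Because $B$ is light, $(3t/2)(2bS_B)\le1/3$. By (13), the following matrix is real and satisfies
$$
\Delta_B\triangleq\frac{A(s^+)-A(s^-)}{s^+-s^-}\ge\Big(1-\sum_{j\ge2}3^{1-j}\Big)A_1=\frac{A_1}2\ge\frac b3E.\tag{14}
$$

**Step 4: all active blocks.** Let $Z_0,\dots,Z_M\ge0$ be the transition matrices of the passive intervals. If such an interval is started from $(p,q)=(0,1)$, then $q\ge1$ throughout, and so $p_{k+1}\ge(1-a_k)p_k+a_k$. Thus
$$
e_1^\top Z_je_2\ge1-e^{-\ell}\ge\ell/2.
$$

Sum $p_n$ over the $2^M$ choices of signs for the active blocks, weighting each choice by the product of its signs. By multilinearity, the sum equals
$$
(s^+-s^-)^M\,e_1^\top Z_M\Delta_M\cdots Z_1\Delta_1Z_0e_2.
$$
By (13) and (14), some choice of signs therefore gives
$$
|p_n|\ge2^{-M}t^M\Big(\frac b3\Big)^M\Big(\frac\ell2\Big)^{M+1}=\frac\ell2\Big(\frac{100}{12}\Big)^M\ge\frac\ell2e^{2M}.
$$
Fix this choice.

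Since $T\ge3$ and $T\ge3K/M$, we have $\rho^n\ge e^{-K/(T-1)}\ge e^{-M/2}$. In the lazy case, the active blocks contribute a further factor $(1+t^2)^{-bM/2}\ge e^{-M/2}$ to $|\omega_n|$. So $|\omega_n|\ge e^{-M}$ in both cases.

Finally, $\|\mathbf x^n\|\ge|\omega_np_n|$ by the form of $\chi$, and $\ell\ge50/K$ because $u\le2K$. Therefore
$$
\alpha_n\|\mathbf x^n\|\ge\frac{\ell^2}{2K}e^M\ge\frac{e^M}{K^3}.\tag{15}
$$

**Step 5: involving agent $N$.** So far, agent $N$ has had $x_N^k=g_N^k=0$. The vector $\zeta=\mathbf x^{n-1}-\alpha_{n-1}\mathbf g^{n-1}$ has zero sum, $\zeta_N=0$ and $\|\zeta\|\ge\|\mathbf x^n\|$. Choose $i$ with $\zeta_i\le-\|\zeta\|/(2N)$.

Replace $B_{n-1}$ by the matrix that averages agents $i$ and $N$, and take $B_k=I$ for $k\ge n$. These matrices are symmetric and have diagonal entries at least $1/2$. Now $x_N^n=\rho\zeta_i/2$, so (15) gives
$$
-\alpha_nx_N^n\ge\frac{e^M}{6NK^3}.\tag{16}
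$$
We may add to $f_N$ any term whose gradient vanishes at the origin. This changes none of $\mathbf x^0,\dots,\mathbf x^n$.

**Step 6: moving the centroid.** Write $(y)_+=\max\{y,0\}$.

For $\mu>0$, add $\frac{1-h}2(-x)_+^2$ to $f_N^{\rm ref}$. Assumption 1 holds with $x^\star=0$, and (3) becomes
$$
\bar x^{k+1}=(1-a_k)\bar x^k+\frac{(1-h)\alpha_k}N(-x_N^k)_+.
$$
The last term is never negative, and at $k=n$ it is bounded below using (16). Hence $\bar x^{K'}\ge cK^{-3}e^{M-2S(K')}$ for $K'\ge K$. This proves (6).

For $\mu=0$, we have $h=1/2$. Put $\nu=1/(2+2S(K'))$ and define, on $\mathbb R^2$,
$$
f_i(x,z)=f_i^{\rm ref}(x)+\frac\nu2z^2+\frac{\mathbb 1\{i=N\}}8(-x-z)_+^2.
$$
These functions are convex and $1$-smooth. The origin minimizes $f$, with $f(0,0)=0$ and $f(x,z)\ge\nu z^2/2$. Starting at the origin, all $z$-coordinates vanish up to time $n$, so (16) still holds. By (3),
$$
\bar z^{k+1}=(1-\nu\alpha_k)\bar z^k+\frac{\alpha_k}{4N}(-x_N^k-z_N^k)_+.
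$$
Since $\nu\sum_{k<K'}\alpha_k\le1$, we get $\bar z^k\ge cK^{-3}e^M$ for $K\le k\le K'$. This proves (7).

Since also $\bar z^k\ge0$ for every $k$, the same bound holds at the convex combinations described in Remark 2. $\square$

### B.2 Proof of Lemma 3

The noise is conditionally centered, and $\|I-W_k\|_2\le2$. So (10) gives
$$
|\mathbf n^{k+1}|_{k+1}^2\le\Big(1-\frac1{2T}\Big)|\mathbf n^k|_k^2+8\sigma^2,
$$
and hence $|\mathbf n^k|\le4\sigma\sqrt T$. Also $|\Pi\nabla\mathbf f(\mathbf x^k)|\le\sqrt{2F_k}+D_k$.

Define $J_k=\sqrt{2F_k}+5\sigma\sqrt T$ and $G_k=D_k+Y_k+J_k$. Then $|\mathbf g^k|\le G_k$ by (4), and $|\mathbf x^{k+1}-\mathbf x^k|\le2D_k+\alpha_kG_k$ by (2). From Lemma 1 and (10),
$$
\begin{aligned}
\sqrt{X_{k+1}}&\le\sqrt{X_k}+\alpha_kG_k,\\
D_{k+1}&\le\big(1-\tfrac1{4T}\big)D_k+2\alpha_kG_k,\\
Y_{k+1}&\le\big(1-\tfrac1{4T}\big)Y_k+3D_k+2\alpha_kG_k.
\end{aligned}\tag{17}
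$$
The initial bounds follow from $X_0\le1$, $D_0=0$ and $Y_0\le3$.

Since $2F_k\le X_k$, we have $G_k\le\Psi_k/\sqrt{\eta_k}$. By (17), $\Psi_{k+1}\le\Psi_k+3\sqrt{\eta_k}D_k+5\alpha_kG_k$. This proves (8).

Next, (17) gives
$$
\Phi_{k+1}\le\Big(1-\frac1{8T}\Big)\Phi_k+3\alpha_kG_k.\tag{18}
$$
Suppose $\eta_k\le1/(1200T^2)$. Then $V_k\le X_k+D_k^2+\eta_kY_k^2\le\Psi_k^2$. Using $G_k\le24T\Phi_k+J_k$ in (18), we obtain $\Phi_{k+1}\le(1-\frac1{16T})\Phi_k+3\alpha_kJ_k$. By convexity of the square,
$$
\Phi_{k+1}^2\le\Big(1-\frac1{16T}\Big)\Phi_k^2+144T\alpha_k^2\,(4F_k+50\sigma^2T).
$$

Multiply this by $48T\eta_k$, add (11), and use $\eta_{k+1}\le\eta_k$ and $D_k\le\Phi_k$. The coefficient of $\Phi_k^2$ is at most
$$
48T\eta_k\Big(1-\frac1{32T}\Big)\le48T\eta_k(1-\mu\alpha_k).
$$
The coefficient of $F_k$ is $-\alpha_k(1-27648\,T^2\eta_k\alpha_k)\le-\alpha_k/2$. This proves (9) with $C_1=345600$. $\square$

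### B.3 Proof of Theorem 1

(a) Take $I=[K_1,JK_1)$, with $J$ from Lemma 4(iv). Then $S_I\ge1$, and $Q_I\le CS_I/K_1$ by Lemma 4(ii). For a small constant $c$ and large $K_1$, the choice $b=\lfloor c\sqrt{K_1}\rfloor$ satisfies (5) in the symmetric case. It gives $M\ge c\sqrt{K_1}$.

Let $K_1=\lfloor c_1T^2\rfloor$, with $c_1$ so small that $3JK_1/M\le T$ and $JK_1\le T^2$. By (6) and Lemma 4(iii),
$$
\mathsf X_K^{\rm sym}(T)\ge c\,T^{-12}e^{cT}K^{-C}\qquad\text{for }K\ge T^2.
$$
Decreasing $c$ proves (a).

(b) Take $\eta_k=\alpha_k$. The condition for (9) holds from some index $k_0\le CT^2$ on, and $\sum_{k<k_0}\sqrt{\alpha_k}\le CT$. By (8), $\Psi_k^2\le e^{CT}$ for $k\le k_0$. This settles the case $K\le k_0$.

For $k\ge k_0$, put $j=k+8/\mu$, so that $\alpha_k=2/(\mu j)$. Multiplying (9) by $j^2$ and using $j^2-2j\le(j-1)^2$ gives
$$
j^2V_{k+1}\le(j-1)^2V_k+\frac{4\sigma^2}{\mu^2}\Big(\frac1N+C_1T^3\alpha_k\Big).\tag{19}
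$$
Summing yields $K^2X_K\le e^{CT}+4\sigma^2K/(\mu^2N)+CT^3\log(K+1)$. $\square$

### B.4 Proof of Theorem 2

For $0<r\le1-\theta$, define
$$
\psi(r)=\frac{r+\theta/2}{r\,(1-r-\theta/2)}.
$$
With $y=r+\theta/2$, we have $1/\psi=1+\theta/2-y-\theta/(2y)$. This is concave in $y$ and largest at $y=\sqrt{\theta/2}$. That point satisfies the constraint $y\le1-\theta/2$ exactly when $\theta\le3-\sqrt5$. Otherwise the best choice is $r=1-\theta$. Hence $\min\psi=\varphi(\theta)$.

**Lower bound.** Let $r=\limsup_K\log S(K)/\log K$. By Lemma 4, $r\in[0,1-\theta]$. Choose $r''>r$ close to $r$. If $r>0$, choose $r'\in(0,r)$ close to $r$. If $r=0$, put $r'=0$.

For infinitely many powers of two $K$, the interval $I=[K/2,K)$ has $S_I\ge cK^{r'}$. For $r>0$ this follows from the definition of $r$, and for $r=0$ from Lemma 4(i).

For these $K$, Lemma 4(ii) gives $Q_I\le CK^{-\theta}S_I$. So Lemma 2 applies with
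$$
b=\lfloor cK^{\theta/2}\rfloor,\qquad M\ge cK^{r'+\theta/2},\qquad T=CK^{1-r'-\theta/2}\to\infty.
$$

Take $K'=\lfloor K^\kappa\rfloor$ with $1\le\kappa<(r'+\theta/2)/r''$. Then $S(K')\le CK^{\kappa r''}=o(M)$, and (6) gives $\mathsf X^{\rm sym}_{K'}(T)\to\infty$. Thus $\mathcal K(T)>K'$ eventually, and
$$
\limsup_{T\to\infty}\frac{\log\mathcal K(T)}{\log T}\ge\frac{r'+\theta/2}{r''(1-r'-\theta/2)}.
$$
Letting $r',r''\to r$ gives the lower bound $\psi(r)\ge\varphi(\theta)$ if $r>0$, and $+\infty$ if $r=0$.

**The schedule.** Let $r$ minimize $\psi$, and put $\beta=1-r-\theta/2\in[\theta/2,1)$. Then $\varphi(\theta)=(1-\beta)/(\beta r)$.

For all $i\ge i_0$, with $i_0$ a large constant, divide the epoch $[2^i,2^{i+1})$ into cycles of length $2^{\lceil\beta i\rceil+1}$. Each cycle is a pause, with $\alpha_k=0$, followed by a burst of $b=\lceil2^{\theta i/2}\rceil$ steps of size $\eta=2^{-\theta i}/4$. Before epoch $i_0$, set $\alpha_k=0$. The envelope $\eta_k$ equals $\eta$ on epoch $i\ge i_0$, and $1/4$ earlier.

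Each pause lasts at least $2^{\beta i}$ steps, and $1/2\le b\sqrt\eta\le1$. Epoch $i$ has mass at least $c2^{ri}$.

Fix $\varepsilon>0$. Since $\mathcal W(T)$ grows with $T$, it suffices to treat large $T$. Let $K_1$ be the least power of two that is at least $T^{(1+\varepsilon)/\beta}$. Let $k_0\ge K_1$ be the first start of an epoch with $\eta\le1/(1200T^2)$. Then $k_0\le C\max\{K_1,T^{2/\theta}\}$.

**Before $K_1$.** A burst multiplies $\Psi$ by at most $e^8$, by (8). A pause multiplies it by at most $1+3K_1$, by (17). There are $\mathcal O(K_1^{1-\beta})$ cycles, so
$$
\Psi_{K_1}^2\le\exp\big(CK_1^{1-\beta}\log K_1\big).\tag{20}
$$

**From $K_1$ to $k_0$.** Let $X$ and $U$ be the values of $X_k$ and $D_k+Y_k$ at the start of a cycle in epoch $i$. The pause leaves $X_k$ unchanged. By (18), it reduces $D_k+Y_k$ to at most
$$
24T\exp\big(-2^{\beta i}/(8T)\big)\,U\le\eta^2U,
$$
because $T\le2^{\beta i/(1+\varepsilon)}$ and $i$ is large.

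Put $\Lambda^2=X+T+\eta^3U^2$. During the burst, (8) gives $J_k\le\Psi_k\le C\Lambda$. By (17), the quantity $\Xi_k=D_k+\sqrt\eta\,Y_k$ satisfies
$$
\Xi_{k+1}\le(1+7\sqrt\eta)\,\Xi_k+4\eta J_k.
$$
It starts below $\sqrt\eta\,\Lambda$, so it stays below $C\sqrt\eta\,\Lambda$ throughout the burst.

Using this in (11), the values $X^+$ and $U^+$ at the end of the cycle satisfy
$$
X^++\eta(U^+)^2\le\Big(1-\frac{\mu\sqrt\eta}4\Big)X+C\eta\Lambda^2\le X+\eta U^2+CT.
$$
The last step holds because $\eta$ is small when $T$ is large. Thus $X+\eta U^2$ grows by at most $CT$ per cycle. At $K_1$ it is at most $\Psi_{K_1}^2$, and at $k_0$ it is at least $V_{k_0}/(48T)$. So $V_{k_0}$ also obeys the bound (20), with a larger $C$.

**After $k_0$.** By (9), $V_{k+1}\le(1-\mu\alpha_k)V_k+\mu\alpha_k\Omega_k$, where
$$
\Omega_k=\frac{\sigma^2\eta_k}\mu\Big(\frac1N+C_1T^3\eta_k\Big)
$$
is nonincreasing and $\Omega_{k_0}\le C$. In particular, $V_k\le\max\{V_{k_0},\Omega_{k_0}\}$ for all $k\ge k_0$.

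For $K\ge4k_0$, the interval $[K/4,K)$ contains a full epoch. Iterating over this interval gives
$$
X_K\le\exp\big(CK_1^{1-\beta}\log K_1-cK^r\big)+C\big(K^{-\theta}+T^3K^{-2\theta}\big).
$$

For $\theta\ge2/3$, we have $\varphi(\theta)\ge(1-1/\sqrt3)^{-2}>9/2\ge3/\theta$. Also $\varphi(\theta)>1/\beta$. Therefore $K\ge T^{(1+2\varepsilon)\varphi(\theta)}$ implies that $K\ge4k_0$, that $T^3\le K^\theta$, and that the first term is at most $e^{-cK^r/2}$. Hence $X_K\le CK^{-\theta}$. Since $\varepsilon$ is arbitrary, (b) follows. $\square$

### B.5 Proof of Theorem 3

(a) For large $K_1$, put $\varepsilon=CK_1^{-1/2}\log^mK_1\ge\mathsf F_{K_1}(1)$. Lemma 5(ii) gives an interval $I\subset[0,K_1)$ with $S_I\ge c/\varepsilon$ and $Q_I\le C$.

The choice $b=\lfloor c\varepsilon^{-1/2}\rfloor$ satisfies (5) in the symmetric case, and gives $M\ge c\varepsilon^{-3/2}$. So Lemma 2 applies whenever
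$$
T\ge CK_1^{1/4}\log^{3m/2}K_1.
$$

Take $K_1=\lfloor c_1T^4/\log^{6m}T\rfloor$ with a small constant $c_1\le1/2$. Then $M\ge cT^3/\log^{6m}T$. By Lemma 5(i), $1+S(K)\le C\sqrt K\log^mK$. Substituting into (7) and absorbing the factor $K_1^{-6}$ into the exponential proves (a).

(b) Take $\eta_k=\alpha_k$. The condition for (9) holds from some index $k_0$ on, with $1\le k_0\le CT^4$. Also $\sum_{k<k_0}\sqrt{\alpha_k}\le CT^3$. By (8), $\Psi_k^2\le e^{CT^3}$ for $k\le k_0$.

Since $\sum_k\alpha_k^3<\infty$, summing (9) gives, for $K>k_0$,
$$
\frac12\sum_{k_0\le k<K}\alpha_kF_k\le e^{CT^3}+\log K.
$$
On this range, $\alpha_k\ge\sqrt N/(\sigma\sqrt K)$. The terms with $k<k_0$ contribute at most $k_0e^{CT^3}/K$ to the average, which is absorbed by increasing $C$. $\square$

### B.6 Proof of Theorem 4

Use the lazy case of Lemma 2 with $b=\lfloor t^{-2}\rfloor$. For $N\ge400$, we have $u\ge1/t-t\ge N/4\ge100$. Both $b$ and $u$ are now independent of $T$.

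(a) Take $\varepsilon$ and $I$ as in Appendix B.5. Conditions (5) hold for large $K_1$, and $M\ge c/\varepsilon$. The requirement on $T$ becomes $T\ge C\sqrt{K_1}\log^mK_1$. Choose $K_1=\lfloor c_1T^2/\log^{2m}T\rfloor$ with $c_1$ small, so that $M\ge cT/\log^{2m}T$. Conclude with (7) and Lemma 5(i).

(b) By Lemma 4, $r\triangleq\limsup_KS(K)/\log K$ lies in $[1/4,\infty)$. By Lemma 4(ii), there is a fixed $K_1$ such that (5) holds for $I=[K_1,T)$ and all large integers $T$.

For infinitely many $T$, we have $S_I\ge\frac r2\log T$. For these $T$,
$$
2M\ge\frac{rN}{3200}\log T.
$$
Apply (6) with $K=T$ and $K'=\lfloor T^{c_*N}\rfloor$, where $c_*=10^{-5}$ and $N\ge N_0=2\cdot10^5$. For large $T$, we have $4S(K')\le8rc_*N\log T$. Hence
$$
\mathsf X_{K'}^{\rm lazy}(T)\ge c\,T^{\,rN(1/3200-8c_*)-6}.
$$
The exponent is positive, because $r\ge1/4$ and $N\ge N_0$. $\square$

### B.7 Proof of Proposition 1

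In each case take $\eta_k=\alpha_k$. Beyond the stated transient, (9) holds from $k=0$, with $V_0\le2$.

(a) For $\mu>0$, take $\alpha=\min\{1/4,\ \log K/(\mu K)\}$. Iterating (9) gives
$$
X_K\le\frac2K+\frac{\alpha\sigma^2}\mu\Big(\frac1N+C_1T^3\alpha\Big).
$$
For $\mu=0$, take $\alpha=\min\{1/4,\ \sqrt N/(\sigma\sqrt K)\}$. Summing (9) gives
$$
\mathsf F_K(T)\le\frac4{\alpha K}+2\alpha\sigma^2\Big(\frac1N+C_1T^3\alpha\Big).
$$
Both claims follow once $T^3\alpha\le1/1200$.

(b) For $\mu>0$, take $\alpha_k=2/(\mu k+2400T^2)$. Summing (19), now with $j=k+2400T^2/\mu$, gives
$$
X_K\le\frac{4\sigma^2}{\mu^2NK}+\frac{C\big(T^4+T^3\log(K+1)\big)}{K^2}.
$$
For $\mu=0$, take $\alpha_k=\min\{1/(1200T^3),\ \sqrt N/(\sigma\sqrt{k+1})\}$. Summing (9) gives $\sum_{k<K}\alpha_kF_k\le C\log(K+1)$. For $K\ge CT^6$, all these stepsizes are at least $\sqrt N/(\sigma\sqrt K)$, which proves the claim. $\square$
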